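\documentclass{article}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tw}{\tilde w}
\newcommand{\hs}{\hat\sigma}
\newcommand{\half}{\tfrac12}

\title{CONQUER Revisited: The Regret Bound from One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barsky and Crammer study a second-order algorithm that displays two items and learns from a noisy preference between them. Their main theorem bounds its regret by $O(Q_T+\sqrt{TQ_T\log T}+\sqrt T\log T)$, where $Q_T$ is the total error of a linear model $u$ over $T$ rounds. We give a short, self-contained proof that keeps their explicit constants and holds uniformly in $T$. Its one concentration step applies Ville's inequality to the exponential of the estimation error. The published confidence width contains $\frac12\norm u^2$ where $\norm u^2$ is needed. With this corrected, we obtain the published bound for every $u$. Without the correction, we obtain it for $\norm u\le10$, and for every $u$ up to an additive term independent of $T$. An example shows that this term cannot be dropped.
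\end{abstract}

\section{Introduction}

Suppose that a music service has room on its screen for two suggestions. It sees which one the listener picks, but not how much she likes either, and it succeeds if one of the two is close to the best available. Barsky and Crammer~\cite{BC} designed the CONQUER framework for this task. Their main result is a high-probability regret bound for one of its members, CNQR-GNC, when the rewards are adversarial and only approximately linear.

The difficulty lies in showing that the algorithm's weight vector stays close to the comparator $u$. The original argument bounds the estimation error by a cumulative difference of square losses, and bounds the conditional mean of each term. It then imports a concentration lemma from Crammer and Gentile~\cite{CG} to compare the sum with the sum of the means.

We work one round at a time instead. Up to a term that sums to a log-determinant, the squared estimation error grows in a round by at most $(y-\sigma)^2-(y-a)^2$, where $y=\pm1$ is the feedback and $\sigma,a$ are fixed before $y$ is drawn. The exponential moment of this quantity is bounded using $e^s\le1+s+s^2$, and the same computation absorbs the approximation error. This produces a supermartingale, which controls all rounds at once. The Cauchy--Schwarz inequality does the rest.

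A complete proof must also deal with a misplaced factor of two in the confidence width of~\cite{BC}. Read literally, the explicit bound stated there is false for large $\norm u$ (Proposition~\ref{prop:example}). Theorem~\ref{thm:main} therefore treats both the printed width and the corrected one, by the same argument. The rate announced in~\cite{BC} holds for both, for every fixed $u$.

\section{Problem Setting}

In round $t=1,2,\dots$ the learner is shown $K\ge2$ items, described by unit vectors $\Phi_{t,1},\dots,\Phi_{t,K}\in\mathbb R^D$. The items have hidden rewards $r(t,m)\in[-1,1]$. Features and rewards may depend on all earlier rounds. The learner displays items $m_t,n_t$ and observes $y_t\in\{\pm1\}$ with
\[
\E_t\,y_t=\mu_t:=\half\bigl(r(t,m_t)-r(t,n_t)\bigr).
\]
Here $\E_t$ conditions on everything determined before $y_t$ is drawn, including the features, rewards and choices of round $t$. The learner may also display $m_t$ alone. We encode this by $n_t=m_t$, and $y_t$ is then a dummy fair coin. The regret is
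\[
r_t=\max_m r(t,m)-\max\{r(t,m_t),r(t,n_t)\}\le2,\qquad R_T=\sum_{t\le T}r_t .
\]

As in~\cite{BC}, we fix a comparator $u\in\mathbb R^D$ with $|u^\top\Phi_{t,m}|\le1$ for all $t,m$. Its approximation errors are
\[
q_t=\max_m\,\bigl|r(t,m)-u^\top\Phi_{t,m}\bigr|,\qquad Q_T=\sum_{t\le T}q_t .
\]
For a positive definite matrix $M$ we write $\norm x_M^2=x^\top Mx$.

\section{Related Work}

Learning from noisy comparisons is the subject of dueling bandits~\cite{Yue}. Choosing the second item as the most optimistic challenger of the first, as in~\cite{BC}, also occurs in later contextual algorithms~\cite{BSH,Wang}. Lemma~\ref{lem:round} is the usual optimism argument for this rule, with a rescaling that makes the bound independent of any excess width. The related idea of leaving all exploration to a second agent, while the first acts greedily, appears in~\cite{Xiong,Ye}.

The only earlier proof of the theorem that we know is the one in~\cite{BC}. It follows~\cite{CG,DGS}, where concentration comes from a Freedman-type inequality~\cite{KT} and a union bound over time. Dani, Hayes and Kakade~\cite{DHK} had already tracked the squared estimation error round by round, also with Freedman's inequality. The now standard confidence set of~\cite{APS11} is proved by a Gaussian mixture and the closed form of ridge regression. That closed form is lost in CONQUER, whose projections feed back into later iterates.

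Closest to our argument is the derivation of confidence sets from online regret bounds~\cite{APS12}. Recent versions pair a deterministic regret bound with an exponential supermartingale~\cite{Kirschner,Clerico,Chen}, and Zhang et al.~\cite{Zhang} do so for a projected online iterate by means of mix losses. We take this principle from that literature. Our use of it differs in two ways. First, we need no mixture and no separate online regret theorem, only the expansion of one square. Second, the noise and the misspecification are handled by a single scalar inequality, which is sharp enough for the term $2Q_t$ in the width of~\cite{BC}.

The individual tools are classical. The shrunken prediction $a$ in Lemma~\ref{lem:conf} is that of the Vovk--Azoury--Warmuth forecaster~\cite{Vovk,AW}, and the one-step identity and the log-determinant bound are standard in the same line of work. For supermartingales built from a quadratic bound on $e^s$, see~\cite{Bey}. Gentile and Orabona~\cite{GO} let a growing logarithm stand in for the squared norm of the comparator, as happens in part (c) of our theorem. Linear regret caused by narrow confidence sets is exhibited for LinUCB in~\cite{BAJC}.

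\section{Confusion Queried Online Bandit Learning}

Algorithm~\ref{alg} is CNQR-GNC, written with a general width multiplier $\gamma_t$.\footnote{The pseudocode of~\cite{BC} indexes the projection metric by $t$. Since $A_t$ is determined only after the projection, we use $A_{t-1}$, as the proofs there do. The update vector $z_t$ of~\cite{BC} is our $y_tv_t$. In a round without a query one may keep $w_{t-1}$ instead of $\tw_{t-1}$; the analysis needs only that the estimation error does not grow in such a round.} The multiplier printed in~\cite{BC} is $\gamma_t=\eta_t$, where $\delta\in(0,1)$ and
\begin{equation}\label{eq:eta}
\eta_t=\half\norm u^2+2Q_t+2\sum_{s<t}\norm{v_s}^2_{A_{s-1}^{-1}}+36\ln\frac{t+4}{\delta}.
\end{equation}
The error estimate in Lemma~3 of~\cite{BC} has a leading factor $2$, and so corresponds to $\gamma_t=2\eta_t$. We cover both choices.

\begin{algorithm}[ht]
\caption{CNQR-GNC~\cite{BC} with multipliers $\gamma_t$}\label{alg}
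\begin{algorithmic}[1]
\STATE $w_0=0$, $A_0=I$
\FOR{$t=1,2,\dots$}
\STATE Let $\tw_{t-1}$ be the $\norm\cdot_{A_{t-1}}$-projection of $w_{t-1}$ onto $\{w:|w^\top\Phi_{t,m}|\le1\text{ for all }m\}$
\STATE Choose $m_t$ maximizing $\tw_{t-1}^\top\Phi_{t,m}$
\STATE Choose $n_t\ne m_t$ maximizing $\beta_t(n)=\tw_{t-1}^\top(\Phi_{t,n}-\Phi_{t,m_t})+\sqrt{\gamma_t}\,\norm{\Phi_{t,n}-\Phi_{t,m_t}}_{A_{t-1}^{-1}}$
\STATE If $\beta_t(n_t)<0$, reset $n_t=m_t$ (no query)
\STATE Display $m_t,n_t$, observe $y_t$, and put $v_t=\half(\Phi_{t,m_t}-\Phi_{t,n_t})$
\STATE $A_t=A_{t-1}+v_tv_t^\top$ and $w_t=A_t^{-1}(A_{t-1}\tw_{t-1}+y_tv_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\beta_t(m_t)=0$, the final value of $n_t$ maximizes $\beta_t$ over all $K$ items. Rounds with and without a query can therefore be analyzed together.

\section{Regret Analysis for CNQR-GNC}

Two lemmas are needed. Lemma~\ref{lem:round} bounds the regret of a round in which $\gamma_t$ is at least the squared estimation error. Lemma~\ref{lem:conf} bounds that error in all rounds, with high probability. They are proved in App.~\ref{app:lemmas}, and App.~\ref{app:main} sums over the rounds to get the following.

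\begin{theorem}\label{thm:main}
Let $A=\frac12\norm u^2+36\ln\frac{T+4}{\delta}$ and $B=2DK\ln\bigl(1+\frac{T}{DK}\bigr)$.
\begin{enumerate}
\item[(a)] Suppose that $\gamma_t\ge\eta_t+\frac12\norm u^2$ for all $t$, for instance $\gamma_t=2\eta_t$. Then with probability at least $1-\delta$, simultaneously for all $T\ge1$,
\begin{equation}\label{eq:main}
R_T\le2Q_T+\sqrt{2T}\Bigl(\sqrt{(2Q_T+A)B}+B\Bigr).
\end{equation}
\item[(b)] The same conclusion holds for $\gamma_t=\eta_t$ if $\norm u\le10$.
\item[(c)] For $\gamma_t=\eta_t$ and any $u$, it holds with $2e^{\norm u^2/72}$ added to the right side.
\end{enumerate}
\end{theorem}

Inequality~\eqref{eq:main} is the bound of Theorem~1 in~\cite{BC}, constants included. There the logarithm in $B$ contains an undefined dimension $d$. We read it as $D$; any $d\le D$ would only enlarge $B$. The proof passes through the bound~\eqref{eq:sharp}, which does not depend on $K$.

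No proof can remove the extra term in (c), or make it subexponential in $\norm u^2$. This is shown in App.~\ref{app:example}, which is not used in the proof of the theorem.

\begin{proposition}\label{prop:example}
Fix $\delta\in(0,1)$ and let $\gamma_t=\eta_t$. There are instances with $K=2$, $D=6$, exactly linear rewards and arbitrarily large $\norm u$ on which, for some $T$, the regret almost surely exceeds the right side of~\eqref{eq:main} by at least $e^{\norm u^2/900}$.
\end{proposition}

\section{Conclusions and Future Work}

The regret bound for CNQR-GNC follows from one supermartingale, one optimism step and a telescoping determinant. The proof also shows that enlarging the width never harms the bound. For $\gamma_t\ge2\eta_t$ the projection can be omitted as well (see the remark in App.~\ref{app:main}), as it was in the experiments of~\cite{BC}. Those experiments also replace $A_t$ by its diagonal. Our argument does not cover that variant, and it would be useful to know when it has a comparable guarantee.

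\appendix
\section{Supplementary Material}

\subsection{Lemmas}\label{app:lemmas}

We use Ville's inequality~\cite{Ville}: a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\exists t:M_t\ge1/\delta)\le\delta$.

Put $g_t=\norm{v_t}^2_{A_{t-1}^{-1}}$, $h_t=\norm{v_t}^2_{A_t^{-1}}$ and $H_t=\sum_{s\le t}h_s$. The identity $\det(M\pm vv^\top)=(1\pm v^\top M^{-1}v)\det M$ gives
\begin{equation}\label{eq:det}
1-h_t=\frac{\det A_{t-1}}{\det A_t}=\frac1{1+g_t},\qquad\text{so}\qquad 0\le h_t<1\quad\text{and}\quad h_t=(1-h_t)g_t\le g_t .
\end{equation}

\begin{lemma}\label{lem:round}
If $\norm{\tw_{t-1}-u}^2_{A_{t-1}}\le\Gamma\le\gamma_t$ for some $\Gamma>0$, then $r_t\le2q_t+2\sqrt{(1+\Gamma)h_t}$.
\end{lemma}

\begin{proof}
Let $m^\star$ maximize $u^\top\Phi_{t,m}$, and put $x=\Phi_{t,m^\star}-\Phi_{t,m_t}$ and $\rho=u^\top x\in[0,2]$. Then $r_t\le2q_t+\rho$. Let $\theta=\sqrt{\Gamma/\gamma_t}\le1$. The first summand of $\beta_t(n)$ is nonpositive for every $n$, because $m_t$ is greedy. Cauchy--Schwarz and the choice of $n_t$ therefore give
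\[
\rho\le\tw_{t-1}^\top x+\sqrt\Gamma\,\norm x_{A_{t-1}^{-1}}\le\theta\beta_t(m^\star)\le\theta\beta_t(n_t)\le2\sqrt{\Gamma g_t}.
\]
By~\eqref{eq:det}, $\rho^2=(1-h_t)\rho^2+h_t\rho^2\le4\Gamma h_t+4h_t$.
\end{proof}

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, for all $t\ge0$,
\[
\norm{\tw_t-u}^2_{A_t}\le\Gamma_t:=\norm u^2+2Q_t+H_t+32\ln\tfrac1\delta .
\]
\end{lemma}

\begin{proof}
Let $V_t=\norm{w_t-u}^2_{A_t}$. Each projection is onto a closed convex set containing $u$, so $\norm{\tw_t-u}^2_{A_t}\le V_t$. Fix $t\ge1$ and drop the index from $y_t,\mu_t,h_t$. Put $\sigma=u^\top v_t$, $\hs=\tw_{t-1}^\top v_t$ and $a=(1-h)\hs$. All three lie in $[-1,1]$ and are determined before $y$ is drawn.

The update reads $w_t=\tw_{t-1}+(y-\hs)A_t^{-1}v_t$. Expanding the square,
\begin{align*}
V_t&=\norm{\tw_{t-1}-u}^2_{A_{t-1}}+(\hs-\sigma)^2+2(y-\hs)(\hs-\sigma)+h(y-\hs)^2\\
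&\le V_{t-1}+(y-\sigma)^2-(1-h)(y-\hs)^2\\
&\le V_{t-1}+h+Y,\qquad\text{where }Y=(y-\sigma)^2-(y-a)^2 .
\end{align*}
The last step is convexity of the square, applied to $y-a=(1-h)(y-\hs)+hy$, with $y^2=1$.

Write $b=\mu-\sigma$ and $c=\mu-a$, so that $|b|\le q_t$ and $Y=b^2-c^2+2(b-c)(y-\mu)$. The variable $s=(b-c)(y-\mu)/16$ has $\E_ts=0$ and $|s|\le1$. Hence $\E_te^s\le1+\E_ts^2\le\exp(\E_ts^2)$. Since $y$ has conditional variance $1-\mu^2$,
\begin{align}
32\ln\E_te^{Y/32}&\le b^2-c^2+\tfrac18(1-\mu^2)(b-c)^2\le b^2+\tfrac14(1-\mu^2)b^2\notag\\
&\le(1+|\mu|)\,|b|+(1-|\mu|)\,|b|\le2q_t .\label{eq:mgf}
\end{align}
The second inequality uses $(b-c)^2\le2b^2+2c^2$, and the third uses $|b|\le1+|\mu|\le2$.

Thus $M_t=\exp\bigl((V_t-\norm u^2-2Q_t-H_t)/32\bigr)$ satisfies $M_0=1$ and $\E_tM_t\le M_{t-1}$. By Ville's inequality, with probability at least $1-\delta$ we have $M_t<1/\delta$, and so $V_t\le\Gamma_t$, for all $t$.
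\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $N$ be the number of rounds with $\gamma_t<\Gamma_{t-1}$. Since $h_s\le g_s$, definition~\eqref{eq:eta} gives
\[
\eta_t-\Gamma_{t-1}\ge36\ln(t+4)-\half\norm u^2 .
\]
So $N=0$ in case (a), and also in case (b) because $36\ln5>57$. In case (c), $N\le e^{\norm u^2/72}$.

By~\eqref{eq:det}, $h_t\le-\ln(1-h_t)=\ln\det A_t-\ln\det A_{t-1}$. The trace of $A_T$ is at most $D+T$, so the AM--GM inequality for its eigenvalues yields
\[
H_T\le\ln\det A_T\le L:=D\ln(1+T/D).
\]
Work on the event of Lemma~\ref{lem:conf}. Use $r_t\le2$ in the $N$ exceptional rounds, and Lemma~\ref{lem:round} with $\Gamma=\Gamma_{t-1}\le\Gamma_T$ in the others. As $\sum_{t\le T}\sqrt{h_t}\le\sqrt{TH_T}$, we get for all $T$
\begin{equation}\label{eq:sharp}
R_T\le2N+2Q_T+2\sqrt{TL(1+\Gamma_T)} .
\end{equation}

It remains to match the constants of~\eqref{eq:main}. If $K=2$, every round has $r_t=0$ (both items are shown) or $h_t=0$ (no query), so Lemma~\ref{lem:round} gives $R_T\le2N+2Q_T$. If $K\ge3$, put $\tau=T/D$. Then $B\ge6D\ln(1+\tau/3)$, since $B$ increases with $K$.
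\begin{itemize}
\item If $\tau\le24$, concavity gives $B\ge\frac14T\ln9\ge T/2$. As $A\ge4$, we have $R_T\le2T\le\sqrt{2TAB}$.
\item If $\tau\ge24$, then $(1+\tau/3)^3\ge(1+\tau)^2$, so $4L\le B$. Also $1+\Gamma_T\le2(2Q_T+A)+L$. The last term of~\eqref{eq:sharp} is therefore at most $\sqrt{2TB(2Q_T+A+B)}\le\sqrt{2T}\bigl(\sqrt{(2Q_T+A)B}+B\bigr)$.\qedhere
\end{itemize}
\end{proof}

The final case distinction serves only to keep the factor $\frac12$ in $A$ for large $u$. If $\norm u\le10$, or if that factor is removed, then $1+\Gamma_T\le2Q_T+A+L$. In that situation~\eqref{eq:sharp} gives the conclusion at once, even with $B$ replaced by the smaller number $2L$.

\paragraph{Remark: omitting the projection.}
For $\gamma_t\ge2\eta_t$, step~\eqref{eq:mgf} can be shortened further. Hoeffding's lemma, $\E_te^{\lambda(y-\mu)}\le e^{\lambda^2/2}$ for real $\lambda$, gives
\[
4\ln\E_te^{Y/4}\le b^2-c^2+\half(b-c)^2\le2q_t^2 .
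\]
Lemma~\ref{lem:conf} then holds with $\Gamma_t=\norm u^2+2\sum_{s\le t}q_s^2+H_t+4\ln\frac1\delta$. Since $q_s\le2$, we have $\Gamma_{t-1}\le2\eta_t$ and $1+\Gamma_T\le2(2Q_T+A)+L$, so~\eqref{eq:main} follows as above with $N=0$. This version never uses $|\hs|\le1$, so it also applies when $\tw_{t-1}=w_{t-1}$.

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
Let $k$ be a large integer, $u=(1,1,1,1,\sqrt{2k},0)$ and $r(t,m)=u^\top\Phi_{t,m}$. Then $Q_t=0$ and $\eta_t\ge\frac12\norm u^2=k+2$. Put $T=\lfloor e^{k/400}\rfloor$, and let $e_1,\dots,e_6$ be the standard basis.

For $i=1,\dots,4$ in turn, present the items $\pm e_i$ for $k$ rounds. We claim that after $j$ rounds of block $i$ the matrix is diagonal with $i$th entry $j+1$, and the $i$th weight is $j/(j+1)$. Indeed, in this state with $j<k$ the projection does nothing, and
\[
\beta_t(n_t)=-\frac{2j}{j+1}+2\sqrt{\frac{\eta_t}{j+1}}>0 .
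\]
So a query is made. The rewards are $\pm1$, hence $y_tv_t=e_i$ almost surely, and the update gives the claim for $j+1$. After these $4k$ rounds,
\[
w_{4k}=\tfrac{k}{k+1}(1,1,1,1,0,0),\qquad A_{4k}=\mathrm{diag}(k+1,k+1,k+1,k+1,1,1),
\]
and $\sum_{s\le4k}g_s\le4(1+\ln k)$.

In all later rounds present the two unit vectors $\pm p+\sqrt{1-\norm p^2}\,e_6$, where
\[
p=\Bigl(-\tfrac14,-\tfrac14,-\tfrac14,-\tfrac14,\tfrac{1.1}{\sqrt{2k}},0\Bigr),\qquad
\norm p^2_{A_{4k}^{-1}}=\frac1{4(k+1)}+\frac{1.21}{2k}\le\frac{0.855}{k}.
\]
Their rewards are $\pm0.1$, while their scores under $w_{4k}$ are $\mp k/(k+1)$. Consider a round $4k<t\le T$ with no query since round $4k$. The projection does nothing, and $m_t$ is the worse item. Moreover $\eta_t\le1.09k+O(\ln k)\le1.1k$ for large $k$. The better item $n$ then has
\[
\half\beta_t(n)\le-\frac k{k+1}+\sqrt{1.1\cdot0.855}<-\frac k{k+1}+0.97<0 .
\]
So the worse item is displayed alone and nothing is updated. By induction this persists until round $T$, and $R_T=0.2\,(T-4k)$.

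Both $A$ and $B$ are $O(k)$, so the right side of~\eqref{eq:main} is $O(k\sqrt T)$. For large $k$ the regret exceeds it by at least $T/10\ge e^{(2k+4)/900}=e^{\norm u^2/900}$.
\end{proof}

\end{document}
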